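# A Short Proof of the Uniform Bound for Independence Tests with Learned Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the uniform convergence theorem of Ren, Xia, Zhang, Guan and Zhou for the objective that learns Fourier feature pairs in independence testing. We first observe that the test statistic and its variance estimator are polynomials in an empirical characteristic function, with coefficients that do not involve the learned parameters. A single estimate for ordinary sample averages then controls both quantities and their biases, while Markov's inequality controls the thresholds. The argument needs no additional assumption and removes the factor $\sqrt{\log n}$ from the rate. It also yields the companion consistency theorem, with Type II error $\mathcal O(m^{-1})$ in place of $\mathcal O(m^{-1/2})$ for $m$ test samples.

## 1 Introduction

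The Hilbert-Schmidt Independence Criterion (HSIC) [2] is a standard tool for detecting dependence, and its power depends heavily on the kernels. Ren et al. [1] learn random Fourier feature kernels by maximizing an estimate of the test power. Their main guarantee [1, Theorem 2] is that this estimate converges uniformly over the parameters. They also show that the resulting test is consistent [1, Theorem 3].

One line of work proves such guarantees by treating each estimator at a fixed parameter and then passing to a net. Liu et al. [3] do this for two-sample tests. Related uniform bounds cover HSIC [4, 5] and doubly robust tests [6]. The proof in [1], the only one we know for its theorem, follows this route. It expands the fourth-order HSIC kernel, verifies bounded differences for two estimators, counts coinciding indices to bound a bias, computes the null mean, and proves four Lipschitz estimates. Another line of work [7, 8] develops uniform inequalities for general nonlinear statistics. However, these require bounds on second-order differences and on a Gaussian complexity.

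In this paper, we remove the nonlinearity before using any probability. Our closest precedent is Shen, Han and Witten [9], who factor a V-statistic with a fixed kernel into sample averages by an approximate Fourier expansion and then bound its moments. In the present problem the expansion is exact, and the same expansion serves every parameter. The supremum over parameters therefore passes directly to the averages, and none of the five calculations above is needed.

The other ingredients are also known. We use dyadic chaining [10], view HSIC as a squared norm as in [12], and bound a null quantile by a moment as in [11]. The final comparison of ratios is that of [1, 3]. For consistency we approximate the kernel uniformly as in [1, 13], treating the approximation as an empirical characteristic function as in [14].

**Contributions.** 1) We prove the uniform bound of [1] from Hoeffding's inequality and the volume bound for nets. 2) We sharpen it to the rate $n^{-1/2}$ with an explicit sample size condition. 3) We deduce the consistency theorem from the same two lemmas.

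**Outline.** Sec. 2 fixes the setting, Sec. 3 gives the factorization, Sec. 4 states the theorems, and Sec. 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries and Notations

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be i.i.d. with law $P$ and empirical measure $P_n$. We write $Qf:=\int f\,dQ$ and $\|W\|_p:=(\mathbf E|W|^p)^{1/p}$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

**Assumptions.** As in [1], the parameter $\theta=(\theta_k,\theta_l)$ ranges over a set $\Theta$ on which $\|\theta_k\|\le R_{\theta_k}$ and $\|\theta_l\|\le R_{\theta_l}$, in normed spaces of dimensions $d_k,d_l$. The measurable maps $\mathcal T_{\theta_k},\mathcal T_{\theta_l}$ take values in Euclidean spaces and satisfy, for all $x,y$,

$$\|\mathcal T_{\theta_k}x-\mathcal T_{\theta_k'}x\|\le L_k\|\theta_k-\theta_k'\|,\qquad \|\mathcal T_{\theta_l}y-\mathcal T_{\theta_l'}y\|\le L_l\|\theta_l-\theta_l'\|.$$

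The frequencies $\omega_{k;j},\omega_{l;j}$, $1\le j\le D/2$, are independent of the data. We condition on them except in Theorem 2(ii). Their largest norms are $R_{\omega_k},R_{\omega_l}$, and we put

$$d:=d_k+d_l\ge1,\qquad \rho:=R_{\omega_k}L_kR_{\theta_k}+R_{\omega_l}L_lR_{\theta_l}.$$

**Statistics.** Let $k_{ab}:=\frac2D\sum_j\cos\big(\omega_{k;j}^T(\mathcal T_{\theta_k}x_a-\mathcal T_{\theta_k}x_b)\big)$, and define $l_{ab}$ likewise. Summing over the orderings $(a,b,a',b')$ of $(1,2,3,4)$, set

$$h(z_1,\dots,z_4):=\frac1{4!}\sum\big(k_{ab}l_{ab}+k_{ab}l_{a'b'}-2k_{ab}l_{aa'}\big),$$

$$g(z_1,\dots,z_8):=16\,h(z_1,z_2,z_3,z_4)\big[h(z_1,z_6,z_7,z_8)-h(z_5,z_6,z_7,z_8)\big].$$

For a probability measure $Q$, define

$$\eta(Q):=Q^{\otimes4}h,\qquad v(Q):=Q^{\otimes8}g=16\operatorname{Var}_{z\sim Q}\big[Q^{\otimes3}h(z,\cdot)\big].$$

The statistic, variance estimator and asymptotic variance of [1] are, by their definitions,

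$$\xi_\omega=\eta(P_n),\qquad \widehat\sigma_\omega^2=v(P_n),\qquad \sigma_\omega^2=v(P).$$

All three depend on $\theta$. Since $|h|\le4$, we have $|\xi_\omega|\le4$ and $\sigma_\omega\le16$.

**Thresholds.** Under the null hypothesis $\mathcal H_0$ of independence, $r_\omega^{(n)}$ is the $(1-\alpha)$-quantile of $n\xi_\omega$, and $r_\omega$ is that of its limit law. (The eigenvalues in [1, Eq. (11)] omit the usual factor $\binom42$. Taking them literally divides $r_\omega$ by 6, which affects none of our bounds.)

## 3 The Estimators in the Frequency Domain

For a frequency $\nu=(s,t)$, define

$$f_{\theta,\nu}(z):=\exp\big(is^T\mathcal T_{\theta_k}x+it^T\mathcal T_{\theta_l}y\big),\qquad \phi_Q(\nu):=Qf_{\theta,\nu}.$$

We call $\nu$ *admissible* if $\|s\|\le2R_{\omega_k}$ and $\|t\|\le2R_{\omega_l}$.

**Proposition 1** (Factorization). *Each of $\eta(Q)$ and $v(Q)$ is a finite sum*

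$$\sum_a w_a\prod_{j=1}^8\phi_Q(\nu_{a,j}),\qquad \sum_a|w_a|\le512,\tag{1}$$

*whose weights $w_a$ and admissible frequencies $\nu_{a,j}$ depend on neither $\theta$ nor $Q$. Moreover, for $s,t$ drawn independently and uniformly from the lists $(\pm\omega_{k;j})_j$ and $(\pm\omega_{l;j})_j$,*

$$\eta(Q)=\mathbf E_{s,t}|\gamma_Q(s,t)|^2,\qquad \gamma_Q(s,t):=\phi_Q(s,t)-\phi_Q(s,0)\phi_Q(0,t).\tag{2}$$

*Proof.* We have $k_{ab}=\mathbf E_s\big[e^{is^T\mathcal T_{\theta_k}x_a}e^{-is^T\mathcal T_{\theta_k}x_b}\big]$, and likewise for $l_{ab}$. Thus $h$ is a linear combination of products $\prod_jf_{\theta,\nu_j}(z_j)$, with total absolute weight at most 4 and frequency components of norm at most $R_{\omega_k},R_{\omega_l}$. An absent variable receives frequency zero. Multiplying two such expansions multiplies weights and adds frequencies. So $g$ has total weight at most $16\cdot4\cdot8=512$ and admissible frequencies. Integrating against the product measure gives (1).

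The three terms of $h$ integrate to the $(s,t)$-averages of

$$|\phi_Q(s,t)|^2,\qquad |\phi_Q(s,0)\phi_Q(0,t)|^2,\qquad -2\phi_Q(s,t)\overline{\phi_Q(s,0)\phi_Q(0,t)}.$$

Adding them and taking real parts gives the familiar formula (2). $\square$

We compare products by changing one factor at a time:

$$\Big|\prod_ja_j-\prod_jb_j\Big|\le\sum_j|a_j-b_j|\qquad\text{when all }|a_j|,|b_j|\le1.\tag{3}$$

## 4 Theoretical Results

**Theorem 1** (Uniform Bound). *There is an absolute constant $K$ with the following property. Let $c>0$, $\delta\in(0,1)$, $\Theta_c:=\{\theta\in\Theta:\sigma_\omega\ge c\}$ and*

$$\varepsilon:=\sqrt{\frac{\log(e/\delta)+d\log(2+\rho)}{n}}.$$

*If $n$ is large enough that $K\varepsilon\le c^2$, then with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta_c}\left|\frac{\xi_\omega-r_\omega^{(n)}/n}{\widehat\sigma_\omega}-\frac{\mathbf E\xi_\omega-r_\omega/n}{\sigma_\omega}\right|\le\frac{K\varepsilon}{c^3}+\frac{18}{\alpha cn}.$$

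This contains [1, Theorem 2]. The precise form of that theorem, [1, Eq. (61)], bounds the same supremum for fixed $\alpha$ and large $n$ by

$$\mathcal O\left(\frac1{c^3}\left[\sqrt{\frac{\log(1/\delta)+d\log n}{n}}+\frac{\rho}{\sqrt n}\right]\right).\tag{4}$$

For $n\ge3+\rho$ we have $n\varepsilon^2\le\log(1/\delta)+2d\log n$, so (4) follows.

Theorem 1 also gives the stronger variant in which $d\log n/n$ stands outside the square root. Indeed, $\varepsilon\lesssim\sqrt d\,\big[\sqrt{\log(1/\delta)/n}+\rho/\sqrt n\big]$ for $\delta\le1/2$. The implied constant in that variant must depend on $d$, as Appendix D shows.

Next we state consistency. Let the frequencies be i.i.d. from symmetric laws $p_k,p_l$ with finite second moments $\sigma_{\omega_k}^2,\sigma_{\omega_l}^2$. Let $d_{\mathcal T}$ be the sum of the output dimensions of the two maps. Write $\xi_u$ for the exact HSIC, that is, $\eta(P)$ with the frequency averages replaced by expectations under $p_k,p_l$.

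**Theorem 2** (Consistency).

*(i) Condition on the learned parameters and the frequencies. If $\eta(P)>0$, then on an independent test sample of size $m$,*

$$\mathbb P\big(m\xi_\omega\le r_\omega^{(m)}\big)\le\frac{36}{\alpha\,m\,\eta(P)}.$$

*(ii) For each $\beta\in(0,1)$ there is a constant $K_\beta$ with the following property. Fix $\ell_k,\ell_l,\xi_0>0$, put $M:=\sigma_{\omega_k}\ell_k+\sigma_{\omega_l}\ell_l$, and suppose*

$$D\ge K_\beta\,\frac{d_{\mathcal T}}{\xi_0^2}\log\Big(2+\frac M{\xi_0}\Big).$$

*With probability at least $1-\beta$ over the frequencies, $\eta(P)>0$ for every pair of maps with range diameters at most $\ell_k,\ell_l$ and with $\xi_u\ge\xi_0$.*

Since $\eta(P)$ is the mean of the U-statistic with kernel $h$, taking $\xi_0=\xi_u$ recovers [1, Theorem 3]. The "$2+$" changes only the constant, because $M\ge2\xi_u$ (Appendix C). Part (ii) holds for all maps simultaneously, so the maps may be learned using the same frequencies.

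## 5 Conclusion

Both estimators in the learning objective are fixed polynomials in sample averages of modulus at most one. Uniform convergence of the objective therefore reduces to uniform convergence of those averages. This shortens the proofs of the two guarantees in [1, Sec. 5] and improves both rates.

# Appendix

Appendix A proves two lemmas. Appendices B and C prove the theorems. Appendix D is an example that the proofs do not use.

## A Auxiliary Lemmas

We use two textbook facts.

**(H)** For bounded complex $f$ and $q\ge1$, $\|(P_n-P)f\|_q\lesssim\|f\|_\infty\sqrt{q/n}$. This is Hoeffding's inequality in moment form [15, Theorem 2.2.6 and Proposition 2.5.2].

**(N)** Any subset of the unit ball of a $d$-dimensional normed space contains a $\tau$-net of at most $(1+2/\tau)^d$ points. Indeed, the balls of radius $\tau/2$ around a maximal $\tau$-separated subset are disjoint and lie in the ball of radius $1+\tau/2$.

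**Lemma 1** (Sample Averages). *Let $\theta$ range over a subset of the unit ball of a $d$-dimensional normed space. Let $f_\theta$ be measurable functions with $|f_\theta|\le1$ and $\|f_\theta-f_{\theta'}\|_\infty\le L\|\theta-\theta'\|$. Then for every law $P$ and every $p\ge1$,*

$$\Big\|\sup_\theta|(P_n-P)f_\theta|\Big\|_p\lesssim\sqrt{\frac{p+d\log(2+L)}n}.$$

*Proof.* For at most $N$ functions bounded by $b$, apply (H) with $q=p+\log N$. Since $N^{1/q}\le e$,

$$\Big\|\max_f|(P_n-P)f|\Big\|_p\le\Big(\sum_f\|(P_n-P)f\|_q^q\Big)^{1/q}\lesssim b\sqrt{\frac{p+\log N}n}.\tag{5}$$

By (N), for each $j\ge1$ we can choose $f_\theta^j$ with $\|f_\theta-f_\theta^j\|_\infty\le2^{-j}$ from a fixed set of at most $(1+2^{j+1}L)^d\le N_j:=(2+L)^{d(j+1)}$ functions. Put $f_\theta^0:=0$. Then $f_\theta=\sum_{j\ge1}(f_\theta^j-f_\theta^{j-1})$ uniformly. The $j$-th term is bounded by $3\cdot2^{-j}$ and is one of at most $N_j^2$ functions. By (5) and the triangle inequality, the norm in the statement is

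$$\lesssim\sum_{j\ge1}2^{-j}\sqrt{\frac{p+2d(j+1)\log(2+L)}n}\lesssim\sqrt{\frac{p+d\log(2+L)}n}.\qquad\square$$

**Remark.** For the original rate (4), it is enough to apply (5) to one $n^{-1/2}$-net, at an extra cost of $2L/\sqrt n$. The dyadic sum serves only to remove $\log n$.

**Lemma 2** (Thresholds). *For every $\theta$ and $P$,*

$$\mathbf E\Big(\sqrt{\eta(P_n)}-\sqrt{\eta(P)}\Big)^2\le\frac9n.\tag{6}$$

*Consequently, $r_\omega^{(n)}$ and $r_\omega$ lie in $[0,9/\alpha]$.*

*Proof.* By (3), $|\gamma_{P_n}(s,t)-\gamma_P(s,t)|$ is at most the sum of $|\phi_{P_n}-\phi_P|$ at $(s,t)$, $(s,0)$ and $(0,t)$. Each of these three errors has second moment at most $1/n$, so their sum has second moment at most $9/n$. By (2), $\sqrt{\eta(Q)}$ is an $L^2$ norm of $\gamma_Q$, and the reverse triangle inequality gives (6).

Under $\mathcal H_0$ we have $\gamma_P=0$, so the nonnegative variable $n\xi_\omega$ has mean at most 9. By Fatou's lemma, so does its limit law. Markov's inequality bounds both quantiles. $\square$

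## B Proof of Theorem 1

**Both estimators at once.** Use the norm $\max\{\|\theta_k\|/R_{\theta_k},\|\theta_l\|/R_{\theta_l}\}$, for which $\Theta$ lies in the unit ball. For admissible $\nu$, the function $f_{\theta,\nu}$ is $2\rho$-Lipschitz in $\theta$, because $|e^{ia}-e^{ib}|\le|a-b|$. Lemma 1 with $p=\log(e/\delta)$ therefore shows that

$$\Delta(\nu):=\sup_{\theta\in\Theta}|\phi_{P_n}(\nu)-\phi_P(\nu)|\quad\text{satisfies}\quad\|\Delta(\nu)\|_p\lesssim\varepsilon.$$

By (1) and (3), with $a$ running over both expansions,

$$U:=\sup_{\theta\in\Theta}\Big(|\xi_\omega-\eta(P)|+|\widehat\sigma_\omega^2-\sigma_\omega^2|\Big)\le\sum_a|w_a|\sum_{j=1}^8\Delta(\nu_{a,j}).$$

Hence $\|U\|_p\lesssim\varepsilon$. This also bounds the bias, since $|\mathbf E\xi_\omega-\eta(P)|\le\mathbf EU\le\|U\|_p$. By Markov's inequality, $U\le e\|U\|_p$ with probability at least $1-e^{-p}\ge1-\delta$. On this event, for all $\theta\in\Theta$,

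$$|\xi_\omega-\mathbf E\xi_\omega|\lesssim\varepsilon,\qquad|\widehat\sigma_\omega^2-\sigma_\omega^2|\lesssim\varepsilon.$$

**The ratio.** Let $\theta\in\Theta_c$. For $K$ large enough, the condition $K\varepsilon\le c^2$ gives $\widehat\sigma_\omega\ge c/2$. Using $|\mathbf E\xi_\omega|\le4$ and $c\le\sigma_\omega\le16$, we obtain

$$\left|\frac{\xi_\omega}{\widehat\sigma_\omega}-\frac{\mathbf E\xi_\omega}{\sigma_\omega}\right|\le\frac{|\xi_\omega-\mathbf E\xi_\omega|}{\widehat\sigma_\omega}+\frac{4\,|\widehat\sigma_\omega^2-\sigma_\omega^2|}{\widehat\sigma_\omega\sigma_\omega(\widehat\sigma_\omega+\sigma_\omega)}\lesssim\frac\varepsilon{c^3}.$$

By Lemma 2, both $r_\omega^{(n)}/(n\widehat\sigma_\omega)$ and $r_\omega/(n\sigma_\omega)$ lie in $[0,18/(\alpha cn)]$, so they differ by at most $18/(\alpha cn)$. $\square$

## C Proof of Theorem 2

**Part (i).** We may assume $m\ge36/(\alpha\eta(P))$, since otherwise the bound exceeds 1. Lemma 2 then gives $r_\omega^{(m)}/m\le\eta(P)/4$. So a Type II error forces $\sqrt{\eta(P_m)}\le\frac12\sqrt{\eta(P)}$. By (6) and Markov's inequality, this has probability at most $36/(m\eta(P))$.

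**Part (ii).** Define

$$E_k:=\sup_{\|u\|\le1}\Big|\frac2D\sum_j\cos(\ell_k\omega_{k;j}^Tu)-\mathbf E_{\omega\sim p_k}\cos(\ell_k\omega^Tu)\Big|,$$

and define $E_l$ likewise. By (3) and the definition of $h$, every pair of maps in the statement satisfies $|\eta(P)-\xi_u|\le4(E_k+E_l)$.

Put $\tau:=\beta\xi_0/32$. Apply Lemma 1 with $p=1$ to the sample of frequencies and the functions

$$\omega\mapsto\cos(\ell_k\omega^Tu)\,\mathbf 1\{\|\omega\|\le\sigma_{\omega_k}/\tau\},$$

which are $(M/\tau)$-Lipschitz in $u$. The discarded frequencies have probability at most $\tau$, so they contribute at most $2\tau$ to $\mathbf EE_k$. The same holds for $E_l$. Thus, for an absolute constant $C$,

$$\mathbf E\big[4(E_k+E_l)\big]\le C\sqrt{\frac{d_{\mathcal T}\log(2+M/\tau)}D}+16\tau\le\beta\xi_0$$

once $K_\beta$ is large enough. By Markov's inequality, $4(E_k+E_l)<\xi_0$ with probability at least $1-\beta$, and then $\eta(P)>0$. $\square$

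**The inequality $M\ge2\xi_u$.** The calculation behind (2) also gives $\xi_u=\mathbf E|\gamma_P(s,t)|^2$ with $s\sim p_k$ and $t\sim p_l$. Here $\gamma_P(s,t)$ is a covariance of two variables of modulus one, whose ranges have diameters at most $\|s\|\ell_k$ and $\|t\|\ell_l$. By Cauchy–Schwarz, $|\gamma_P|\le\min\{1,\|s\|\ell_k,\|t\|\ell_l\}$. Hence $\xi_u\le\mathbf E|\gamma_P|\le M/2$.

## D Dependence on the Dimension

We show that the supremum in Theorem 1 can have order $\sqrt{d/n}$ while $c$, the radii and the Lipschitz constants stay fixed.

Let $4$ divide $d$. Let $S$ and $W$ be independent and uniform on $\{0,1\}$ and $\{1,\dots,d\}$, and put $X=(S,W)$ and $Y=S$. Take $D=2$, both frequencies equal to 1, and the maps $\pi(S+\theta_W+4W)$ and $\pi Y$, where $\|\theta\|_\infty\le1$. Fix $d/4$ disjoint pairs of coordinates. Consider the finitely many $\theta\in\{0,1\}^d$ with exactly one 1 in each pair and zeros elsewhere.

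With $A:=(-1)^{S+\theta_W}$ and $B:=(-1)^S$, the kernels are $k_{ab}=A_aA_b$ and $l_{ab}=B_aB_b$. Thus $\eta(Q)=\operatorname{Cov}_Q(A,B)^2$. The derivative of $\eta$ at $Q$ in the direction $\delta_z-Q$ is $4[Q^{\otimes3}h(z,\cdot)-\eta(Q)]$, and taking its variance gives

$$v(Q)=4\operatorname{Cov}_Q(A,B)^2\,\operatorname{Var}_Q\big[(A-QA)(B-QB)\big].$$

Both $\eta$ and $v$ are polynomials in $\mu=Q(AB)$, $QA$ and $QB$. They are unchanged when $A$ and $B$ both change sign, so they equal $\mu^2$ and $4\mu^2(1-\mu^2)$ up to $\mathcal O((QA)^2+(QB)^2)$.

Under $P$ we have $PA=PB=0$, $\mu=1/2$ and $\sigma_\omega^2=3/4$. For fixed $d$, the difference in Theorem 1 is therefore

$$G\big(P_n(AB)\big)-G(1/2)+\mathcal O_P(1/n),\qquad G(\mu):=\frac{\mu}{2\sqrt{1-\mu^2}},\qquad G'\ge\frac12.$$

Let $\widehat p_i$ be the empirical frequency of $W=i$. Then $P_n(AB)=1-2\sum_i\theta_i\widehat p_i$. Comparing the two extreme choices of $\theta$ shows that the supremum is at least

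$$\frac12\sum_{\text{pairs }\{i,j\}}|\widehat p_i-\widehat p_j|-\mathcal O_P(1/n).$$

The $d/4$ variables $\sqrt n(\widehat p_i-\widehat p_j)$ converge jointly to independent $\mathcal N(0,2/d)$ variables. So $\sqrt n$ times this lower bound converges to a law with mean $\sqrt d/(4\sqrt\pi)$ and variance at most $1/8$. This proves the claim.

## E Limitations

We have not optimized the absolute constants. Like the original result, Theorem 1 requires $\sigma_\omega$ to be bounded away from zero. The moment formulas for the gamma approximation [1, Theorem 1] are neither used nor reproved here.
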